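\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\xen}{X^{\varepsilon,N}}
\newcommand{\Yen}{Y^{\varepsilon,N}}
\newcommand{\xbn}{\overline{X}^{N}}
\newcommand{\xb}{\overline{X}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ddt}{\tfrac{\rm d}{{\rm d}t}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of spatio-temporal averaging for hybrid systems with Lipschitz, uniformly mixing jump rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
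\maketitle

\begin{abstract}
We give a short proof of Genadot's deviation inequality for Hilbert-valued hybrid processes with a fast time scale $\e$ and a population size $N$. An example shows that the inequality is false under its printed hypotheses, so we add one: for each $N$, the jump generator is Lipschitz and uniformly mixing on balls. The probabilistic part of the proof is a single positive supermartingale, and it gives a stronger bound, Gaussian at scale $\sqrt\e$. For conductance-based neuron models with non-zero rates bounded below, a one-sided Lipschitz mean current and bounded initial data, the condition $\e N^3\to0$ is relaxed to $\e N\to0$.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of an averaging theorem of Genadot \cite[Theorem 1]{Ge}. In that theorem, a process $\xen$ follows an evolution equation in a Hilbert space. The reaction term is switched by a jump process $\Yen$, whose rates are of order $1/\e$ and depend on $\xen$. The theorem bounds the probability that the squared distance from $\xen$ to the solution $\xbn$ of the averaged equation reaches a level $\delta$. The main term of the bound decays exponentially in $\delta^2/\e$, at a rate depending on the population size $N$.

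These systems are piecewise deterministic Markov processes, constructed in infinite dimension in \cite{BR11}. In finite dimension, averaging and large deviations were proved in \cite{FGR}, and moment bounds of the optimal order $\sqrt\e$ in \cite{SX}. In infinite dimension and for fixed $N$, averaging and fluctuations are treated in \cite{GT12,GT14}, and moderate deviations for related stochastic equations in \cite{QY}. We know of no other proof of the non-asymptotic inequality of \cite{Ge}.

The statement needs one correction. The proof in \cite{Ge} uses bounds on the solution of a Poisson equation and on its derivative, but no hypothesis controls how the jump generator, or its speed of mixing, varies with the continuous variable. Without such control the theorem fails (Example \ref{ex}). We add it as Assumption \ref{a5}, with no uniformity in $N$, and we add nothing else to the abstract theorem.

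We keep two ideas of \cite{Ge}: the reduction, by Gronwall's lemma, to an integral $I_t$ of the centred reaction term, and the Poisson equation. The original proof then decomposes this integral as a semi-martingale, computes the bracket, bounds the bracket and the jumps, and quotes an exponential inequality for martingales \cite{DV01}. All of this can be omitted. If the solution $g$ of the Poisson equation is normalised to have \emph{minimum} zero rather than mean zero, then
\[
e^{\lambda I_t}(1+\e\lambda g)
\]
is positive for every $\lambda>0$. It is affine in $g$, so its drift is computed exactly in one line, and a Gaussian tail follows from the maximal inequality. On the analytic side, one Lipschitz inequality replaces the differentiability of $g$. A spectral cut-off replaces the bound on $\|\partial_t\xen\|$ used in \cite[Proposition 5]{Ge}, which is not available when the linear part is unbounded. Three of the five technical conditions of \cite{Ge} become unnecessary, and the exponent improves from $\delta^2/\e$ to $\delta/\e$.

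The expression above is a perturbed Lyapunov function in the sense of Blankenship and Papanicolaou \cite{BP78} and Kushner \cite{Ku84}. Building exponential martingales from positive test functions is classical \cite{PR02}. Hoeffding inequalities were derived from the Poisson equation, through a martingale decomposition, in \cite{GO02,CL19}. Estimates like ours for the solution of that equation appear in \cite{SX}, and spectral truncations in \cite{GT12,QY}. Our contribution is to combine these devices into a short argument.

Section \ref{sec_res} contains the setting and the statements. Section \ref{sec_appli} works out the dependence on $N$ for the neuron models which motivated \cite{Ge}. The two theorems are proved in Section \ref{sec_proof}.

\section{Presentation of the model and main results}\label{sec_res}

Fix a time horizon $T$ and a separable Hilbert space $H$, with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$ and centred closed balls $B[0,R]$. For each $N$ we are given a finite set $E_N$, intensity matrices $Q^N(x)$ on $E_N$ indexed by $x\in H$, and a reaction term $F^N:H\times E_N\to H$. For a real function $g$ on a finite set, write $|g|_\infty=\max|g|$ and $\osc g=\max g-\min g$. The first four assumptions come from \cite{Ge}.

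\begin{assumption}\label{a1}
The jump rates are uniformly bounded, and each $Q^N(x)$ has exactly one invariant probability $\mu_N(x)$.
\end{assumption}

\begin{assumption}\label{a2}
$A$ is a self-adjoint operator on $H$ with spectrum in $(-\infty,0)$. There is $L>0$ such that, for all $N,x,x',y$,
\[
(F^N(x,y)-F^N(x',y),x-x')\le L\|x-x'\|^2,\qquad \|F^N(0,y)\|\le L.
\]
\end{assumption}

\begin{assumption}\label{a3}
The same two inequalities hold for $\Fb^N(x)=\int F^N(x,y)\,\mu_N(x)({\rm d}y)$.
\end{assumption}

\noindent As in \cite{Ge}, we consider mild solutions of
\[
\partial_t\xen=A\xen+F^N(\xen,\Yen),\qquad \partial_t\xbn=A\xbn+\Fb^N(\xbn),
\]
where $\Yen$ jumps from $y$ to $y'$ at rate $\e^{-1}Q^N_{yy'}(\xen_t)$ and $\e\in(0,1)$. The pair $(\xen_0,\Yen_0)$ may be random, and $\xbn$ is deterministic.

We use two standard formulas. The first is Dynkin's formula, which expresses the jump rates. If $w_t\in\R^{E_N}$ is adapted and absolutely continuous in $t$, then
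\begin{equation}\label{dynkin}
w_t(\Yen_t)-\int_0^t\big(\dot w_s+\e^{-1}Q^N(\xen_s)w_s\big)(\Yen_s)\dd s\quad\text{is a local martingale.}
\end{equation}
For the second, put $\|x\|_1=\|(-A)^{1/2}x\|$ and let $\Pi_h$ be the spectral projection of $-A$ on $[0,1/h]$. If $v$ is a mild solution of $\partial_tv=Av+k$ with $k\in L^1(0,T;H)$, then $\Pi_hv$ is absolutely continuous, with derivative $A\Pi_hv+\Pi_hk$. Differentiating $\|\Pi_hv\|^2$, integrating and letting $h\to0$ gives the energy identity
\begin{equation}\label{energy}
\En_t(v):=\|v_t\|^2+2\int_0^t\|v_s\|_1^2\dd s=\|v_0\|^2+2\int_0^t(k_s,v_s)\dd s.
\end{equation}
Throughout, we set
\[
K=e^{2LT},\qquad R_N=4K(1+\|\xbn_0\|),\qquad B_N=B[0,R_N].
\]

\begin{proposition}\label{prop_bound}
{\rm(i)} For $v=\xen$ or $\xbn$ and $t\le T$, we have $\En_t(v)^{1/2}\le K(1+\|v_0\|)$.

\noindent{\rm(ii)} There is a constant $m_N$, independent of $\e$, such that on every path of $\xen$ staying in $B_N$,
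\[
\int_0^T\big(\|F^N(\xen_t,\Yen_t)\|+\|\Fb^N(\xbn_t)\|\big)\dd t\le m_N.
\]
\end{proposition}

\begin{proof}
Let $k$ be the reaction term along $v$. Then $(k,v)\le L\|v\|^2+L\|v\|\le2L(1+\|v\|^2)$, so (i) follows from \eqref{energy} and Gronwall's lemma applied to $1+\En_t(v)$.

Part (ii) is obvious if $F^N$ is bounded on balls. In general we use a classical argument for monotone operators (see \cite{Br73}). A monotone map defined on all of $H$ is bounded near each point \cite{Ro69}, and $x\mapsto Lx-F^N(x,y)$ is such a map. Thus $F^N$ and $\Fb^N$ are bounded on some ball $B[0,r_N]$. The one-sided Lipschitz condition then gives a constant $C_N$ with $(k_t,v_t-w)\le C_N$ whenever $v_t\in B_N$ and $\|w\|\le r_N$. Maximising over $w$ gives $r_N\|k_t\|\le C_N-(k_t,v_t)$, and $-2\int_0^T(k_t,v_t)\dd t\le R_N^2$ by \eqref{energy}.
\end{proof}

\noindent Let $G^N=F^N-\Fb^N$ and $\Phi(x,y,z)=(G^N(x,y),x-z)$. Let $(\alpha_N)$, $(\beta_N)$, $(\gamma_N)$ be positive sequences tending to infinity.

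\begin{assumption}\label{a4}
$\Phi$ is continuously differentiable in $x$. For $x,z$ in any given ball, $\Phi$ is bounded by ${\rm O}(\alpha_N)$ and its gradient in $x$ is bounded by ${\rm O}(\beta_N)$.
\end{assumption}

\noindent The corresponding assumption in \cite{Ge} has three more items, which we do not need. They require that $\Phi(x,y,\xbn_t)$ lie in the domain of the generator, that its time derivative be ${\rm O}(\gamma_N)$, and that the rate-weighted squared jumps of bounded functions be bounded.

Since $(G^N(x,y),d)=\Phi(x,y,0)-\Phi(x,y,d)$, Assumption \ref{a4} provides $a_N\ge1$ and $b_N$ such that
\[
\|G^N(x,y)\|\le a_N,\qquad\|G^N(x,y)-G^N(x',y)\|\le b_N\|x-x'\|\qquad(x,x'\in B_N,\ y\in E_N).
\]

Put $\Psi(u)=2u^{-2}\int_0^u\log(1+s)\dd s$. On $(0,\infty)$ this function is decreasing, with values in $(0,1]$. Theorem 1 of \cite{Ge} asserts that there are positive constants $C_1,\dots,C_5$ and a sequence $\rho_N\to\infty$ such that, for all $\e$, $N$ and $\delta>0$,
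\begin{equation}\label{gen}
\begin{split}
\PP\Big(\sup_{t\le T}\|\xen_t-\xbn_t\|^2\ge\delta\Big)\le{}&\PP\big(\|\xen_0-\xbn_0\|^2\ge C_1\delta\big)+1_{\e(\beta_N+\gamma_N)\ge C_2\delta}\\
&+C_3\exp\Big(-C_4\frac{\delta^2}{\e\rho_N}\Psi\Big(C_5\frac{\delta\alpha_N}{\rho_N}\Big)\Big).
\end{split}
\end{equation}
This cannot hold without a further hypothesis.

\begin{example}\label{ex}
Take $H=\R$, $A=-1$, $E_N=\{0,1\}^N$ and $F^N(x,y)=(-1)^{y(1)}$. Under $Q^N(x)$, let each coordinate flip at rate $p(x)/N$, where $p(x)=\min(1,|1-x|)$ for $x\ne1$ and $p(1)=1$. Then $\mu_N(x)$ is uniform, $\Fb^N=0$, and all the hypotheses of \cite{Ge} hold with $\alpha_N=\beta_N=\gamma_N=N$. Start from $\xbn_0=1$, $\xen_0=1-\e^2$ and $\Yen_0=0$. We have $\xbn_t=e^{-t}$, while $\xen_t=1-\e^2e^{-t}$ until the first jump. With probability $e^{-\e}$ there is never a jump. Fix $N$ and $\delta<(1-e^{-T})^2$, and let $\e\to0$. The left side of \eqref{gen} tends to $1$ and the right side to $0$.
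\end{example}

\noindent We therefore ask that $Q^N$ be Lipschitz and uniformly mixing on $B_N$.

\begin{assumption}\label{a5}
For each $N$ there are $q_N,\kappa_N\in(0,\infty)$ such that, for $x,x'\in B_N$ and $g\in\R^{E_N}$,
\[
|Q^N(x)g-Q^N(x')g|_\infty\le q_N\|x-x'\|\,|g|_\infty,\qquad\osc g\le\kappa_N|Q^N(x)g|_\infty.
\]
\end{assumption}

\noindent This makes the solution of a Poisson equation inherit boundedness and Lipschitz continuity from its right-hand side, a step taken without proof in \cite[Proposition 2]{Ge}. It is a local form of the conditions on the generator in \cite{SX}. If $H$ is finite dimensional, the second inequality follows from the first and Assumption \ref{a1} by compactness. Define
\[
\ell_N=a_N+b_N+m_N+a_Nq_N\kappa_N,\qquad\sigma_N=\kappa_N\ell_N^2R_N^2,\qquad c=\frac1{256K^2(1+T)}.
\]

\begin{theorem}\label{thm_main}
Under Assumptions \ref{a1}--\ref{a5}, for all $\e$, $N$ and $\delta>0$,
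\[
\PP\Big(\sup_{t\le T}\|\xen_t-\xbn_t\|^2\ge\delta\Big)\le\PP\Big(\|\xen_0-\xbn_0\|^2\ge\frac\delta{4K^2}\Big)+1_{\delta<R_N^2}\exp\Big(1-\frac{c\,\delta}{\e\sigma_N}\Big).
\]
\end{theorem}

\begin{corollary}[Genadot's inequality]
Under Assumptions \ref{a1}--\ref{a5}, inequality \eqref{gen} holds for every sequence $\rho_N\ge R_N^2\sigma_N$, with $C_1=1/(4K^2)$, $C_3=\exp(1)$, $C_4=c$ and any $C_2,C_5>0$.
\end{corollary}

\begin{proof}
If $\delta<R_N^2$ then $\delta/\sigma_N\ge\delta^2/\rho_N$. Moreover $\Psi\le1$.
\end{proof}

\noindent The statement in \cite{Ge} leaves $(\rho_N)$ unspecified, and its proof uses a sequence different from ours. Remark \ref{rem} recovers that sequence when the estimates used in \cite{Ge} are granted.

\section{Application to electro-physiology}\label{sec_appli}

\subsection{Description of conductance-based neuron models}\label{sec_mod}

In the model of \cite[Section 3]{Ge}, the membrane potential belongs to $H=L^2(0,1)$ and $A$ is the Dirichlet Laplacian. There are $N-1$ ion channels, each with finite state space $E$, so $E_N=E^{N-1}$. Channel $i$ senses the potential $x_i=(x,\phi_i)$, where $\phi_i(\xi)=N\psi(N\xi-i)$ and $\psi(\xi)=\exp(-1/(1-\xi^2))1_{|\xi|<1}$. Given conductances $c_j\ge0$ and reversal potentials $v_j$ for $j\in E$, the current is
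\[
F^N(x,y)=\frac1N\sum_{i=1}^{N-1}c_{y(i)}(v_{y(i)}-x_i)\phi_i.
\]
Under $Q^N(x)$ the channels move independently, channel $i$ with generator $J(x_i)$. The rates of $J(\zeta)$ are bounded and Lipschitz in $\zeta\in\R$. Each $J(\zeta)$ has a unique invariant law $\nu(\zeta)$, which is Lipschitz in $\zeta$.

To follow the dependence on $N$, we impose three conditions which are not listed in \cite{Ge}.
\begin{itemize}
\item[(a)] As in \cite{GT12}, each rate is identically zero or bounded below by a positive constant.
\item[(b)] The mean current $\overline f(\zeta)=\sum_j\nu(\zeta)(\{j\})c_j(v_j-\zeta)$ has difference quotients bounded above. This ensures Assumption \ref{a3}, whose verification \cite{Ge} leaves to the reader.
\item[(c)] $\sup_N\|\xbn_0\|<\infty$, as is implicit in \cite[Proposition 1]{Ge}.
\end{itemize}

\subsection{Spatio-temporal averaging for these models}

\begin{theorem}\label{thm_mod}
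For this model, under {\rm(a)--(c)}, there are $C,C'>0$ such that for all $\e$, $N\ge2$ and $\delta>0$,
\[
\PP\Big(\sup_{t\le T}\|\xen_t-\xbn_t\|^2\ge\delta\Big)\le\PP\big(\|\xen_0-\xbn_0\|^2\ge C\delta\big)+\exp\Big(1-\frac{C'\delta}{\e N}\Big).
\]
\end{theorem}

\noindent Hence, if $\e N\to0$ and the initial error tends to zero in probability, so does the uniform error on $[0,T]$. The sufficient condition given in \cite{Ge} is $\e N^3\to0$.

\section{Proofs}\label{sec_proof}

\subsection{Proof of Theorem \ref{thm_main}}

We drop the indices $\e$ and $N$, and write $D=X-\xb$ and $\eta=\sqrt\delta$. The argument has four steps, and only the last one is probabilistic.

\smallskip
\noindent\textbf{Step 1:} Show that a large error forces an integral $I_t$ to be large.\\
\textbf{Step 2:} Solve the Poisson equation associated with its integrand.\\
\textbf{Step 3:} Evaluate the solution on the low modes of the path, and bound the defect.\\
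\textbf{Step 4:} Control $I_t$ with a supermartingale.

\medskip
\noindent\textbf{Step 1: Reduction to an integral.}
Conditioning on the initial data, we may take them deterministic with $K\|D_0\|<\eta/2$. Proposition \ref{prop_bound} gives $\|\xb_t\|\le R/4$ and $\En_t(X)^{1/2}\le R/4+K\|D_0\|$. If $\eta\ge R$, then $\sup_{t\le T}\|D_t\|<\eta$ and we are done. So let $\eta<R$; then $\En_t(X)\le R^2$. We may also assume $\e\sigma\le c\delta$, since otherwise the claimed bound exceeds $1$. Put
\[
\tau=T\wedge\inf\{t:\En_t(D)\ge\delta\},\qquad\varphi_t=(G(X_t,Y_t),D_t/\eta),\qquad I_t=\int_0^t\varphi_s\dd s.
\]
By \eqref{energy} and Assumption \ref{a3}, $\En_t(D)\le\|D_0\|^2+2L\int_0^t\En_s(D)\dd s+2\eta I_t$. Gronwall's lemma gives $\En_\tau(D)\le\delta/4+2K\eta\sup_{t\le\tau}I_t$. If $\|D_t\|^2$ reaches $\delta$ on $[0,T]$, then $\En_\tau(D)=\delta$. Therefore
\begin{equation}\label{reduc}
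\Big\{\sup_{t\le T}\|D_t\|^2\ge\delta\Big\}\subset\Big\{\sup_{t\le\tau}I_t\ge\frac{3\eta}{8K}\Big\}.
\end{equation}

\noindent\textbf{Step 2: The Poisson equation.}
For $z=(x,d)\in B\times B[0,1]$, let $\varphi(z)$ be the function $y\mapsto(G(x,y),d)$. We measure pairs by $\|z\|=\|x\|+\|d\|$. The kernel of $Q(x)$ consists of the constants, so its range is the hyperplane of $\mu(x)$-centred functions, which contains $\varphi(z)$. Hence there is a unique $g(z)\in\R^{E_N}$ with
\[
Q(x)g(z)=-\varphi(z),\qquad\min g(z)=0.
\]
By Assumption \ref{a5}, $0\le g(z)\le\kappa a$ and, for $z'=(x',d')$,
\begin{equation}\label{lip}
|\varphi(z)+Q(x)g(z')|_\infty=|\varphi(z)-\varphi(z')+(Q(x)-Q(x'))g(z')|_\infty\le\ell\|z-z'\|.
\end{equation}
The function on the left is $Q(x)(g(z')-g(z))$. Since $g(z)$ and $g(z')$ have the same minimum, their difference takes a value $\ge0$ and a value $\le0$. Consequently
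\begin{equation}\label{lip2}
|g(z')-g(z)|_\infty\le\osc\big(g(z')-g(z)\big)\le\kappa\ell\|z-z'\|.
\end{equation}

\noindent\textbf{Step 3: A bound for the defect.}
Let $h=\e\kappa$ and $\Pi=\Pi_h$, acting on both components of a pair. For $t\le\tau$, the point $Z_t=(X_t,D_t/\eta)$ and its projection $\Pi Z_t$ lie in $B\times B[0,1]$, and $\varphi_t=\varphi(Z_t)(Y_t)$. The process $g_t=g(\Pi Z_t)$ is adapted, and it is absolutely continuous by \eqref{lip2}. Define its defect by
\begin{equation}\label{defect}
\chi_t=\varphi_t+\big(Q(X_t)g_t+\e\dot g_t\big)(Y_t).
\end{equation}
From \eqref{lip} and \eqref{lip2}, $|\chi_t|\le\ell\big(\|Z_t-\Pi Z_t\|+h\|\ddt\Pi Z_t\|\big)$ for almost every $t\le\tau$.

Each component $v$ of $Z$ solves an equation $\partial_tv=Av+k$ with $\En_\tau(v)\le R^2$ and $\int_0^T\|k_t\|\dd t\le mR/\eta$, because $R\ge\max(1,\eta)$. By the spectral theorem, $\|v-\Pi v\|$ and $h\|A\Pi v\|$ are both at most $\sqrt h\|v\|_1$. Thus
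\[
\|v_t-\Pi v_t\|+h\|\ddt\Pi v_t\|\le2\sqrt h\,\|v_t\|_1+h\|k_t\|.
\]
The Cauchy--Schwarz inequality gives $\int_0^\tau\|v_t\|_1\dd t\le R\sqrt{T/2}$. Adding the two components,
\[
\int_0^\tau|\chi_t|\dd t\le r:=2\ell R\big(\sqrt{2Th}+hm/\eta\big).
\]

\noindent\textbf{Step 4: The supermartingale and the conclusion.}

\begin{proposition}\label{prop_exp}
Let $\tau\le T$ be a stopping time and $a,M,r$ positive constants. On $[0,\tau]$, let $\varphi_t\in[-a,a]$ be progressively measurable, and let $g_t\in[0,M]^{E_N}$ be adapted and absolutely continuous. Suppose that the defect \eqref{defect} satisfies $\int_0^\tau|\chi_t|\dd t\le r$. Then $I_t=\int_0^t\varphi_s\dd s$ satisfies, for all $u>0$,
\[
\PP\Big(\sup_{t\le\tau}I_t\ge r+\e M+u\Big)\le\exp\Big(-\frac{u^2}{4\e aMT}\Big).
\]
\end{proposition}

\begin{proof}
For $\lambda>0$ put
\[
\Lambda_t=\lambda\int_0^t|\chi_s|\dd s+\e\lambda^2aMt,\qquad W_t=e^{\lambda I_t-\Lambda_t}\big(1+\e\lambda g_t(Y_t)\big).
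\]
By \eqref{dynkin}, the drift of $W$ is
\[
e^{\lambda I_t-\Lambda_t}\Big[\lambda\chi_t+\e\lambda^2\varphi_tg_t(Y_t)-\dot\Lambda_t\big(1+\e\lambda g_t(Y_t)\big)\Big]\le0,
\]
since the first two terms add up to at most $\dot\Lambda_t$, and $g_t\ge0$. So $W_{t\wedge\tau}$ is a positive supermartingale, with $W_0\le e^{\e\lambda M}$. On the event considered, it reaches $\exp(\lambda(\e M+u)-\e\lambda^2aMT)$. By the maximal inequality, this has probability at most $\exp(-\lambda u+\e\lambda^2aMT)$. Take $\lambda=u/(2\e aMT)$.
\end{proof}

\noindent We apply this with $M=\kappa a$. Recall that $\e\sigma=h\ell^2R^2\le c\eta^2$, that $\ell\ge\max(1,a,m)$ and that $R\ge\max(1,\eta)$. Hence
\[
r+\e M\le3\sqrt{T\e\sigma}+3\e\sigma/\eta\le3\big(\sqrt{Tc}+c\big)\eta\le\frac\eta{4K}.
\]
With $u=\eta/(8K)$, the inclusion \eqref{reduc} and Proposition \ref{prop_exp} give
\[
\PP\Big(\sup_{t\le T}\|D_t\|^2\ge\delta\Big)\le\exp\Big(-\frac\delta{256K^2T\e\kappa a^2}\Big)\le\exp\Big(-\frac{c\,\delta}{\e\sigma}\Big),
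\]
which proves Theorem \ref{thm_main}.\qed

\begin{remark}\label{rem}
One could also repair \cite{Ge} by assuming the estimates used in its Propositions 1, 2 and 5, in place of Assumption \ref{a5}. These say that the paths stay in a fixed ball; that on this ball the centred solution $f^N(x,\cdot,t)$ of $Q(x)f^N=\Phi(x,\cdot,\xb_t)$ is ${\rm O}(\alpha_N)$, with gradient ${\rm O}(\beta_N)$; and that $t\mapsto f^N(X_t,\cdot,t)$ is ${\rm O}(\beta_N+\gamma_N)$-Lipschitz. Steps 2 and 3 are then unnecessary. Take
\[
\tau=T,\qquad\varphi_t=\Phi(X_t,Y_t,\xb_t),\qquad M=2\sup|f^N|,\qquad g_t=M/2-f^N(X_t,\cdot,t).
\]
As $f^N$ vanishes at $x=\xb_t$, we have $M={\rm O}(\alpha_N\wedge\beta_N)$, so $r+\e M={\rm O}(\e(\beta_N+\gamma_N))$. Gronwall's lemma gives $\sup_t\|D_t\|^2\le K(\|D_0\|^2+2\sup_tI_t)$, and Proposition \ref{prop_exp} yields \eqref{gen} with $\rho_N=\alpha_N^2$.

The choice made in \cite{Ge} is instead a bound $\rho_N$ on $\sum_yQ_{Y_ty}(X_t)(g_t(y)-g_t(Y_t))^2$. It is recovered by the classical computation behind \cite{Fr75,DV01}. Put $\theta=\e\lambda M$. In $W$, replace $1+\e\lambda g$ by $e^{\e\lambda g}$, and $\e\lambda^2aM$ by $\rho_N(e^\theta-1-\theta)/(\e M^2)$. The drift stays non-positive, because $e^s-1-s\le s^2\theta^{-2}(e^\theta-1-\theta)$ for $s\le\theta$. With $\theta=\log(1+uM/(T\rho_N))$, the bound of Proposition \ref{prop_exp} becomes
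\[
\exp\Big(-\frac{u^2}{2\e T\rho_N}\Psi\Big(\frac{uM}{T\rho_N}\Big)\Big),
\]
and \eqref{gen} follows for this sequence too.
\end{remark}

\subsection{Proof of Theorem \ref{thm_mod}}

We show that Theorem \ref{thm_main} applies with $\sigma_N={\rm O}(N)$. We have $\|\phi_i\|^2\le2N$, and at most two of the $\phi_i$ are non-zero at any point. Hence
\[
|x_i|\le\sqrt{2N}\|x\|,\qquad\frac1N\sum_ix_i^2\le4\|x\|^2,\qquad\Big\|\frac1N\sum_iw_i\phi_i\Big\|^2\le\frac4N\sum_iw_i^2.
\]
Assumption \ref{a1} holds with $\mu_N(x)=\bigotimes_i\nu(x_i)$, so $\Fb^N(x)=\frac1N\sum_i\overline f(x_i)\phi_i$. The inequalities above give Assumptions \ref{a2} and \ref{a3}, by $c_j\ge0$ and (b). By (c), $R_N={\rm O}(1)$. They also give $\|F^N(x,y)\|={\rm O}(1+\|x\|)$, so we may take $a_N,m_N={\rm O}(1)$. Since $\overline f$ is ${\rm O}(\sqrt N)$-Lipschitz on $|\zeta|\le\sqrt{2N}R_N$, we may take $b_N={\rm O}(\sqrt N)$. Assumption \ref{a4} served only to provide $a_N$ and $b_N$.

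Consider the generators on $E$ with the same pattern of non-zero rates as $J$, these rates lying in a fixed compact subinterval of $(0,\infty)$. They form a compact set, and each has only the constants in its kernel. By (a), there is therefore $\kappa_0$ with $\osc w\le\kappa_0|J(\zeta)w|_\infty$ for all $\zeta\in\R$ and $w\in\R^E$.

Call $g$ additive if $g(y)=\sum_ig_i(y(i))$; in that case $\osc g=\sum_i\osc g_i$. The function $\varphi(z)$ of Step 2 is additive, and its $i$-th term is $\nu(x_i)$-centred. The Poisson equation can thus be solved channel by channel, and $g(z)$ is additive. Assumption \ref{a5} was applied only to $g(z)$ and to $g(z')-g(z)$, so it suffices to check it for additive $g$. Each $J(x_i)g_i$ is centred, so its maximum norm is at most its oscillation. This gives
\[
\osc g\le\kappa_0\sum_i\osc\big(J(x_i)g_i\big)=\kappa_0\osc\big(Q^N(x)g\big)\le2\kappa_0|Q^N(x)g|_\infty.
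\]
The rates are Lipschitz, so for some constant $C_J$,
\[
|Q^N(x)g-Q^N(x')g|_\infty\le C_J\sum_i|x_i-x_i'|\osc g_i\le2C_J\sqrt{2N}\,\|x-x'\|\,|g|_\infty.
\]
Thus $\kappa_N={\rm O}(1)$ and $q_N={\rm O}(\sqrt N)$. It follows that $\ell_N={\rm O}(\sqrt N)$ and $\sigma_N={\rm O}(N)$.\qed

\end{document}
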